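# The Exact Trade-off between Random Bits and Competitiveness in Online Load Balancing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study online load balancing under the $L_p$ norm, for real $1<p<\infty$ and arbitrarily many unrelated machines. Caragiannis found the optimal deterministic ratio and gave a randomized $1.222p$-competitive algorithm for integers $p\le137$. For every $p$ and $K$, we determine the optimal ratio $\rho_{p,K}$ of algorithms that choose at random among $K$ deterministic ones. It is the best constant in a Hardy-type inequality on the $K$-ary tree. For the $L_2$ norm, $\rho_{2,K}^2=3+2\sqrt{1+1/K}$. As $K$ grows, $\rho_{p,K}$ decreases to an explicit constant $\rho_p<1.2226p$, the $p$-norm of a generalized Dickman variable. To come within a factor $1+\epsilon$ of $\rho_p$, a total of $O_p(\log(1/\epsilon))$ random bits suffices, whatever the numbers of jobs and machines. The upper bounds also hold when each job chooses among arbitrary nonnegative load vectors. In that model we prove that $\rho_p$ is the optimal ratio of *all* randomized algorithms. The optimal ratio on unrelated machines with unlimited randomness is not determined here.

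## 1 Introduction

Jobs arrive one at a time, and each must be placed irrevocably on one of $m$ machines. On *unrelated machines*, job $i$ adds load $w_{ij}$ if it is placed on machine $j$. The cost is the $L_p$ norm of the final load vector. An algorithm is $c$-competitive if, on every fixed input, its expected cost is at most $c$ times the optimum. We are interested in ratios that hold for every $m$.

We also consider a special case and a generalization. Under *restricted assignment*, a job has a single size and a set of permitted machines. A *vector job* comes with a finite set of options in $\mathbb R_{\ge0}^m$, one of which must be added to the load vector. Vector jobs include routing, where the machines are links and the options are paths.

For the makespan, the optimal ratio is $\Theta(\log m)$ [2, 4]. For the $L_p$ norm, Awerbuch et al. [3] showed that the greedy algorithm is $O(p)$-competitive. Caragiannis [9] proved that its ratio is $1/(2^{1/p}-1)\approx1.4427p$ and that no deterministic algorithm does better. His randomized algorithm Balance makes an independent random choice for each job. It is $\sqrt5$-competitive for $p=2$, and a computer calculation gives ratio at most $1.222p$ for integers $p\le137$. He asked for a proof covering every $p$ and expected only a slightly larger constant. He also noted that his algorithms adapt to routing.

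Later improvements of the constant concern $p=2$. Borst and Kashaev [7] showed that independent choices cannot bring the squared ratio below $5$, and reached $4.9843$ by correlated rounding. Huang et al. [11] reached $4.69$. Other recent work treats general norms and vector jobs, with bounds up to constant factors or weaker [10, 12].

The randomized algorithms of [7, 9, 11] use more random bits as the input grows. An algorithm that uses only a constant number is called *barely random* [16]. Such algorithms have been studied for identical machines [1, 17]. We say that an algorithm has *width* $K$ if it picks one of at most $K$ deterministic online algorithms at random and follows it. An algorithm with $b$ random bits has width $2^b$.

In Section 3 we determine the optimal ratio $\rho_{p,K}$ for every width $K$ and every real $p>1$. The upper bound uses the uniform distribution and holds for vector jobs. The lower bound allows any distribution and needs only restricted assignment. The case $K=1$ is the deterministic theorem of [9]. For $p=2$ we obtain

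$$\rho_{2,K}^2=3+2\sqrt{1+1/K}.$$

Thus one random bit lowers the squared ratio from $5.828\ldots$ to exactly $3+\sqrt6=5.449\ldots$.

In Section 4 we identify the limit. Let $\Pi$ be a Poisson process of rate one on $[0,\infty)$, and set

$$D_p=\sum_{\tau\in\Pi}e^{-\tau/p},\qquad \rho_p=(\mathbb E D_p^p)^{1/p}.$$

The variable $D_p$ has a generalized Dickman distribution [15]. We give an explicit algorithm whose ratio is arbitrarily close to $\rho_p$, and show that $\rho_p$ is the optimal ratio in three settings:

- barely random algorithms on unrelated machines;
- algorithms with independent choices on unrelated machines, when the $p$-th moment of the cost is measured, as in [7];
- all randomized algorithms for vector jobs.

For every $p>1$, the constant $\rho_p$ is smaller than the deterministic ratio and than $1.2226p$. It is at most the bound of [9] wherever that bound was computed. This answers the question of [9] with a different algorithm. To our knowledge, no published algorithm beats greedy for any $p$ outside $\{2,\dots,137\}$.

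For $p=2$ on unrelated machines, the algorithms of [7, 11] have smaller ratios than ours. Our lower bounds show that those ratios cannot be obtained with a bounded number of random bits, and cannot be obtained for vector jobs. Also, for general $p$, our algorithms of bounded width use potentials defined by suprema, and we do not claim that they are efficient.

Section 2 collects notation and facts about $\rho_p$. Section 5 lists extensions and open problems.

## 2 Preliminaries

Throughout, $1<p<\infty$, and $O_p(\cdot)$ hides a constant that depends only on $p$. We write $|\cdot|_p$ for the norm of a vector and $\|\cdot\|_p$ for that of a random variable. Loads are nonnegative reals. Fix an optimal solution. Let $w^*_{ij}$ be the load it puts on machine $j$ for job $i$, and let $\ell_j^*=\sum_iw_{ij}^*$ and $\mathrm{OPT}=|\ell^*|_p$.

An algorithm is *strongly $c$-competitive* if the expected $p$-th power of its cost is at most $c^p\,\mathrm{OPT}^p$. By Jensen's inequality it is then $c$-competitive. It makes *independent choices* if it computes a distribution on each job's options deterministically from the input so far, and samples these distributions independently.

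We use three standard facts.

- If $f$ is convex on $[0,\infty)$ and $f(0)=0$, then $f(y)/y$ is nondecreasing and $\sum_if(y_i)\le f(\sum_iy_i)$.
- Mecke's formula [13]: $\mathbb E\sum_{\tau\in\Pi}f(\tau,\Pi)=\int_0^\infty\mathbb Ef(t,\Pi\cup\{t\})\,dt$ for measurable $f\ge0$.
- The Burkholder–Davis–Gundy inequality [8]: a martingale $Y$ with $Y_0=0$ satisfies $\|\max_i|Y_i|\|_p\le O_p(1)\,\|(\sum_i(Y_i-Y_{i-1})^2)^{1/2}\|_p$.

For an integer $K\ge1$, let $\gamma=K/(K+1)$. Let $B_1,B_2,\dots$ be independent Bernoulli variables of mean $1/K$, and put $D_{p,K}=\sum_{r\ge1}\gamma^{r/p}B_r$.

**LEMMA 2.1.** *Let $I(s)=\int_0^s(e^u-1)\,du/u$ and $\kappa=e^{I(\ln2)-1}/\ln2=1.22259\ldots$. Then:*

1. $\rho_p<1/(2^{1/p}-1)$.
2. $\kappa p-O(1)\le\rho_p\le\kappa p$.
3. $\liminf_{K\to\infty}\|D_{p,K}\|_p\ge\rho_p$.

*Proof.* Conditioning on the first point of $\Pi$ gives $\mathbb ED_p^p=\frac12\mathbb E(1+D_p)^p$. Since $D_p$ is not constant, Minkowski's inequality is strict, and $2^{1/p}\rho_p<1+\rho_p$. This proves Property 1.

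The Poisson exponential formula gives $\mathbb Ee^{sD_p}=e^{pI(s)}$. Put $s=\ln2$. The function $y^pe^{-sy}$ attains its maximum $(p/(es))^p$ at $y=p/s$, so $\mathbb ED_p^p\le(\kappa p)^p$. Under the measure with density $e^{sD_p-pI(s)}$, the variable $D_p$ has mean $pI'(s)=p/s$ and variance $pI''(s)=O(p)$. With probability at least $1/2$ it is therefore within $O(\sqrt p)$ of $p/s$. For large $p$, the function $y^pe^{-sy}$ is within a constant factor of its maximum on this range. Hence $\mathbb ED_p^p=\Omega((\kappa p)^p)$, which proves Property 2.

Finally, for $s\ge0$,

$$\ln\mathbb Ee^{-sD_{p,K}}=\sum_{r\ge1}\ln\Big(1-\frac{1-e^{-s\gamma^{r/p}}}K\Big)\longrightarrow-\int_0^\infty\big(1-e^{-se^{-t/p}}\big)\,dt .$$

So $D_{p,K}\to D_p$ in distribution, and Fatou's lemma gives Property 3. ∎

The $t$-th cumulant of $D_p$ is $p/t$. For example, $\rho_2^2=5$, $\rho_3^3=83/2$ and $\rho_4^4=1447/3$.

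## 3 Algorithms of bounded width

Fix $K$. We maintain $K$ schedules side by side. The *state* of a machine is the vector $\Lambda\in\mathbb R_{\ge0}^K$ of its loads in these schedules, and its cost is $C(\Lambda)=\frac1K\sum_k\Lambda(k)^p$. We write $e_k$ for the $k$-th unit vector.

A *labeling* $w$ assigns a nonnegative number to each finite word over $[K]$, with only finitely many labels nonzero. Let $k_1,k_2,\dots$ be independent and uniform in $[K]$, and define

$$W_i=w(k_1\cdots k_{i-1}),\qquad F_i=\sum_{l\le i}W_le_{k_l}.$$

Independently, let $\Pr[N=i]=(1-\gamma)\gamma^i$ for $i\ge0$. We define $\rho_{p,K}$ as the smallest constant such that every labeling satisfies

$$\mathbb E\,C(F_N)\le\rho_{p,K}^p\;\mathbb E\,W_{N+1}^p.\tag{3.1}$$

Informally, a machine receives $N$ jobs, each in a random schedule, and the optimum gives it only the next job.

**LEMMA 3.1.** $\|D_{p,K}\|_p\le\rho_{p,K}\le\sum_{r\ge1}\gamma^{r/p}$.

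*Proof.* Set $W_i=0$ for $i\le0$. Then $C(F_N)\le(\sum_{r\ge1}W_{N+1-r})^p$ and $\mathbb EW_{N+1-r}^p=\gamma^r\,\mathbb EW_{N+1}^p$. Minkowski's inequality gives the upper bound.

For the lower bound, take $W_i=\gamma^{-i/p}$ for $1\le i\le n$, and zero afterwards. Since $\Pr[N=i-1]=\gamma^i/K$, we get $\mathbb EW_{N+1}^p=n/K$ and

$$\mathbb EC(F_N)\ge\frac1K\sum_{i=1}^ns_i,\qquad\text{where } s_i=\mathbb E\Big(\sum_{r=1}^{i-1}\gamma^{r/p}B_r\Big)^p.\tag{3.2}$$

The numbers $s_i$ increase to $\mathbb ED_{p,K}^p$. Let $n\to\infty$. ∎

Recall that $\Phi$ is *supermodular* if $\Phi(x)+\Phi(y)\le\Phi(x\vee y)+\Phi(x\wedge y)$, with coordinatewise maximum and minimum. A *$c$-potential* is a convex supermodular function $\Phi:\mathbb R_{\ge0}^K\to\mathbb R$ with $\Phi(0)=0$ such that, for all $\Lambda$ and all $v\ge0$,

$$\sum_k\big(\Phi(\Lambda+ve_k)-\Phi(\Lambda)\big)\le\Phi(\Lambda)-C(\Lambda)+cv^p.\tag{3.3}$$

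The next lemma applies Burkholder's method of turning a sharp inequality into a function (see [14]), together with Topkis's argument that maximization preserves supermodularity [18]. Martingale inequalities are also used to obtain online algorithms in [12].

**LEMMA 3.2.** *A $c$-potential exists for $c=\rho_{p,K}^p$.*

*Proof.* Define

$$J(\Lambda,w)=\mathbb E\big[C(\Lambda+F_N)-cW_{N+1}^p\big],\qquad\Phi(\Lambda)=\sup_wJ(\Lambda,w).$$

Then $\Phi$ is convex, $\Phi\ge C\ge0$, and $\Phi(0)=0$ by (3.1).

Consider labelings with root label $v$, and optimize the $K$ subtrees separately. Since $N$ is memoryless,

$$(K+1)\Phi(\Lambda)\ge C(\Lambda)-cv^p+\sum_k\Phi(\Lambda+ve_k).\tag{3.4}$$

At $\Lambda=0$ this shows that $\Phi$ is finite on the axes. By convexity it is finite everywhere, and (3.4) rearranges to (3.3).

A convex function of a linear form with nonnegative coefficients is supermodular, and so is any function of one variable. Hence $J$ is supermodular in $(\Lambda,w)$ jointly. It follows that

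$$J(\Lambda,w)+J(\Lambda',w')\le\Phi(\Lambda\vee\Lambda')+\Phi(\Lambda\wedge\Lambda').$$

Taking suprema over $w$ and $w'$ shows that $\Phi$ is supermodular. ∎

Given a $c$-potential, the algorithm works as follows. When a job arrives, it goes through the schedules $k=1,\dots,K$ in order. In each one it picks the option that least increases $\sum_j\Phi(\Lambda_j)$, where $\Lambda_j$ is the state of machine $j$. The actual output follows one schedule, chosen uniformly at the start.

**THEOREM 3.1.** *With any $c$-potential, this algorithm is strongly $c^{1/p}$-competitive for vector jobs. In particular, ratio $\rho_{p,K}$ is attained with width $K$.*

*Proof.* Let $\Lambda_j$ denote the final states. The increment $\Phi(\Lambda+ve_k)-\Phi(\Lambda)$ is nondecreasing in $\Lambda(k)$ by convexity, and in the other coordinates by supermodularity. Comparing with the optimal option, placing job $i$ in schedule $k$ raises the total potential by at most

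$$\sum_j\big(\Phi(\Lambda_j+w^*_{ij}e_k)-\Phi(\Lambda_j)\big).$$

Sum over $i$ using convexity, and then over $k$ using (3.3):

$$\sum_j\Phi(\Lambda_j)\le\sum_j\sum_k\big(\Phi(\Lambda_j+\ell_j^*e_k)-\Phi(\Lambda_j)\big)\le\sum_j\big(\Phi(\Lambda_j)-C(\Lambda_j)\big)+c\,\mathrm{OPT}^p.$$

Thus $\sum_jC(\Lambda_j)\le c\,\mathrm{OPT}^p$. ∎

The lower bound replaces the pairs of machines used in [3, 9] by groups of $K+1$ machines that no schedule can tell apart by their loads.

**THEOREM 3.2.** *For every $\epsilon>0$ and all sufficiently large $m$, every algorithm of width $K$ has competitive ratio at least $\rho_{p,K}-\epsilon$, even under restricted assignment.*

*Proof.* Fix $0<c<\rho_{p,K}^p$. We construct an input on which *each* of the $K$ deterministic algorithms has cost at least $c^{1/p}\mathrm{OPT}$. The adversary simulates all of them, so the input does not depend on the random choice.

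Choose a labeling with $\delta=\mathbb E[C(F_N)-cW_{N+1}^p]>0$. Let $S$ be the finite set of its labels, which contains $0$. Let $n$ be such that all words of length at least $n$ have label $0$.

*Weighted potentials.* For a probability vector $\lambda$ on $[K]$, put $C_\lambda(\Lambda)=\sum_k\lambda_k\Lambda(k)^p$. Let $\Phi_i(\Lambda)$ be the maximum of $\mathbb E[C_\lambda(\Lambda+F_N)-cW_{N+1}^p]$ over labelings that take values in $S$ and vanish on words of length at least $i$. These labelings form a lattice, so $\Phi_i$ is supermodular as in Lemma 3.2. We have $\Phi_0=C_\lambda$ and

$$(K+1)\Phi_i(\Lambda)=\max_{v\in S}\Big[C_\lambda(\Lambda)-cv^p+\sum_k\Phi_{i-1}(\Lambda+ve_k)\Big].\tag{3.5}$$

Averaging the chosen labeling over the $K$ cyclic renamings of the letters shows that $\Phi_n(0)\ge\delta$ for every $\lambda$.

*One block.* Start with $m_0$ empty machines, all active, and play rounds $i=n,\dots,1$. In round $i$, partition the active machines into groups of $K+1$ machines with equal states. Discard the leftovers, of which there are at most $K$ per state. For a group with state $\Lambda$, take a maximizer $v$ in (3.5) and release a job of size $v$ permitted only on this group. If $v=0$, release nothing.

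Some machine of the group receives the job in none of the $K$ schedules. Retire one such machine, and give it the job in the offline solution. The other $K$ machines stay active. Their states are $\Lambda+v\mathbf 1_{T_1},\dots,\Lambda+v\mathbf 1_{T_K}$, where the possibly empty sets $T_r$ partition $[K]$. Supermodularity gives

$$\sum_{r=1}^K\Phi_{i-1}(\Lambda+v\mathbf 1_{T_r})\ge\sum_{k=1}^K\Phi_{i-1}(\Lambda+ve_k).\tag{3.6}$$

Value a retired machine at $C_\lambda(\Lambda)-cv^p$, a discarded one at $C_\lambda(\Lambda)$, and an active one at $\Phi_i(\Lambda)$ when $i$ rounds remain. By (3.5) and (3.6), playing a group does not decrease the total value. Every load is a sum of at most $n$ elements of $S$, so there are finitely many states. The total loss from discarding is therefore bounded independently of $m_0$ and $\lambda$. The initial value is at least $m_0\delta$, and we fix $m_0$ so that the final value is at least $1$.

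Let $A_k$ and $Q$ be the $p$-th powers of the costs of schedule $k$ and of the offline solution in this block. We have shown that

$$\sum_k\lambda_k(A_k-cQ)\ge1.$$

Moreover, $|A_k-cQ|\le R$ for a constant $R\ge1$ that does not depend on $\lambda$ or on the algorithms.

*Combining blocks.* We play blocks on fresh machines and choose $\lambda$ by exponential weights, as in Blackwell approachability [6]. Let $y_k$ be the sum of $A_k-cQ$ over the blocks so far. Put $\eta=1/(2R^2)$, and use $\lambda_k\propto e^{-\eta y_k}$ in the next block. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, each block multiplies $\sum_ke^{-\eta y_k}$ by at most

$$1-\eta+\eta^2R^2=1-\eta/2.$$

After a bounded number of blocks this sum is below $1$, so every $y_k$ is positive. The $p$-th power of each schedule's cost then exceeds $c\sum Q\ge c\,\mathrm{OPT}^p$. ∎

An algorithm of width $K$ also has width $K+1$. The two theorems therefore imply that $\rho_{p,K}$ is nonincreasing in $K$. For $K=1$, the bounds of Lemma 3.1 coincide and equal $1/(2^{1/p}-1)$. For $p=2$ there is a closed form at every width. It is attained by a reweighted version of the quadratic potential of [9].

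**COROLLARY 3.1.** *The optimal squared ratio of width-$K$ algorithms under the $L_2$ norm is $3+2r$, where $r=\sqrt{1+1/K}$. It is attained with $\Phi(\Lambda)=C(\Lambda)+\bar\Lambda^2/r$, where $\bar\Lambda=\frac1K\sum_k\Lambda(k)$.*

*Proof.* This function is convex and supermodular. The left side of (3.3) equals

$$2\Big(1+\frac1r\Big)\bar\Lambda v+\Big(1+\frac1{rK}\Big)v^2\le\frac{\bar\Lambda^2}r+\Big(\frac{(r+1)^2}r+1+\frac1{rK}\Big)v^2=\frac{\bar\Lambda^2}r+(3+2r)v^2.$$

So $\Phi$ is a $(3+2r)$-potential. Conversely, $D_{2,K}$ has mean $r+1$ and variance $1-1/K$, which gives $\mathbb ED_{2,K}^2=3+2r$. Apply Lemma 3.1 and Theorem 3.2. ∎

## 4 The limit of large width

We first present an algorithm, called Profile, that makes independent choices. We then show that any such algorithm can be made barely random at a small loss.

In this section $c=\rho_p^p$. For $s\ge0$ define

$$g(s)=\mathbb E\big(1+e^{s/p}D_p\big)^{p-1},\qquad G(s)=\int_0^\infty e^{-u}g(s+u)\,du.$$

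The function inside the expectation is log-convex in $s$, so $g$ is convex. Differentiating gives $0\le g'\le(1-1/p)g$. Hence $G$ is finite and convex, $G'=G-g$, and $0\le G'\le(1-1/p)G$. By Mecke's formula,

$$c=\int_0^\infty e^{-u/p}\,\mathbb E\big(D_p+e^{-u/p}\big)^{p-1}du=G(0).$$

We also have $G''=G'-g'\le G'$. Together these facts give

$$G'\le(p-1)g,\qquad G'(0)\le c,\qquad G'(s+\delta)\le e^\delta G'(s)\quad(\delta\ge0).\tag{4.1}$$

Each machine keeps a *profile*, a positive step function $X$ on an interval $[0,a]$. Initially $a=0$. Three quantities are attached to the profile:

$$\Gamma=\int_0^aX(t)^pg(a-t)\,dt,\qquad\Psi=\int_0^aX(t)^pG'(a-t)\,dt,\qquad P=\Gamma+\Psi=\int_0^aX(t)^pG(a-t)\,dt.$$

When the profile is extended at height $X$, the quantity $\Psi$ does not decrease and $dP/da=cX^p+\Psi$. The *price* of a load $w>0$ on the machine is

$$\pi(w)=\min_{X\ge w}\frac wX\,(cX^p+\Psi),\tag{4.2}$$

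and $\pi(0)=0$. The minimum is attained at $X=\max\{w,(\Psi/(c(p-1)))^{1/p}\}$.

Algorithm Profile has an integer parameter $M$. It handles a job in $M$ successive *slices*. Each slice selects the option $(w_j)_j$ of least total price $\sum_j\pi_j(w_j)$. Every machine with $w_j>0$ then extends its profile by an interval of length $w_j/(MX_j)$ and height $X_j$, where $X_j$ is the minimizer in (4.2). After the last slice, the job takes the option of a uniformly random slice.

**LEMMA 4.1.** *The expected $p$-th power of the load of a machine is at most its final value of $\Gamma$.*

*Proof.* We first compare the load with $T=\sum_{\tau\in\Pi\cap[0,a]}X(\tau)$. Fix a job, and let $\xi$ be its random contribution to the machine. Suppose its slices have nonzero loads $w_r$ on the machine, heights $X_r\ge w_r$, and interval lengths $\delta_r=w_r/(MX_r)$. For $s\ge0$ and $f(y)=(s+y)^p-s^p$,

$$\mathbb Ef(\xi)=\sum_r\frac{f(w_r)}M\le\sum_r\delta_rf(X_r)=\mathbb E\sum_\tau f(X(\tau))\le\mathbb Ef\Big(\sum_\tau X(\tau)\Big).$$

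Here $\tau$ ranges over the points of $\Pi$ in this job's intervals. Different jobs are independent and have disjoint intervals. Replacing them one at a time bounds the $p$-th moment of the load by $\mathbb ET^p$.

Next we weight the points as in the Schur test for Hardy's inequality. With sums over $\Pi\cap[0,a]$ and $V=\sum_\tau e^{\tau/p}$, Hölder's inequality gives

$$T^p\le V^{p-1}\sum_\tau X(\tau)^pe^{-\tau(p-1)/p}.$$

By Mecke's formula,

$$\mathbb ET^p\le\int_0^aX(t)^p\,\mathbb E\big(1+e^{-t/p}V\big)^{p-1}dt.$$

The reflection $\tau\mapsto a-\tau$ shows that $V$ is stochastically dominated by $e^{a/p}D_p$. So the last integral is at most $\Gamma$. ∎

**THEOREM 4.1.** *For $M\ge6p$, algorithm Profile is strongly $(1+6/M)\rho_p$-competitive for vector jobs.*

*Proof.* Put $\epsilon=3/M$. Consider an extension of height $X$ and length $\delta=w/(MX)\le1/M$, starting from the value $\Psi$. By (4.1), throughout the extension this value stays below

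$$e^\delta\Psi+\delta e^\delta cX^p\le(1+\epsilon)\Psi+\epsilon cX^p.$$

So $P$ grows by at most $(1+\epsilon)\delta(cX^p+\Psi)=(1+\epsilon)\pi(w)/M$.

From now on let $P_j,\Psi_j,\Gamma_j$ be the final values. A slice of job $i$ selects an option whose price is at most that of the optimal option. For $w_{ij}^*>0$, taking $X=\ell_j^*$ in (4.2) gives

$$\pi_j(w_{ij}^*)\le\frac{w_{ij}^*}{\ell_j^*}\big(c\,\ell_j^{*p}+\Psi_j\big).$$

Summing over all slices,

$$\sum_j(\Gamma_j+\Psi_j)=\sum_jP_j\le(1+\epsilon)\Big(c\,\mathrm{OPT}^p+\sum_j\Psi_j\Big).$$

By (4.1), $\Psi_j\le(p-1)\Gamma_j$. Since $\epsilon p\le1/2$,

$$\sum_j\Gamma_j\le\frac{1+\epsilon}{1-\epsilon(p-1)}\,c\,\mathrm{OPT}^p\le(1+2\epsilon)^p\,c\,\mathrm{OPT}^p.$$

Lemma 4.1 completes the proof. ∎

To reduce the randomness, we show that $K$ samples imitate the distribution of a machine's load, even when the jobs react to the samples.

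An *adaptive process* has a fixed finite number $n$ of steps. At step $i$, a finitely supported distribution $\nu_i$ on $[0,\infty)$ is chosen as a function of the past. Then $K$ independent samples $\xi_{i1},\dots,\xi_{iK}$ are drawn from it. Put $\Lambda_i(k)=\sum_{l\le i}\xi_{lk}$ and $\mu_i=\nu_1*\cdots*\nu_i$. Let

$$\vartheta=\min\{1,p-1\},\qquad\epsilon_K=K^{-\vartheta/(2p+4)}.$$

**LEMMA 4.2.** *For every adaptive process, the variables $A=C(\Lambda_n)$ and $B=\int s^p\,d\mu_n$ satisfy $|\mathbb EA-\mathbb EB|\le O_p(\epsilon_K)(\mathbb EA+\mathbb EB)$.*

*Proof.* Let $Z=(A+B)^{1/p}$. For $s\in\mathbb R$, define the difference of tail functions

$$h_i(s)=\tfrac1K\#\{k:\Lambda_i(k)>s\}-\mu_i((s,\infty)).$$

It vanishes for $s<0$, and it satisfies $|h_i|\le1$ and $\int_0^\infty ps^{p-1}|h_i|\,ds\le Z^p$.

*The tails are close.* We have $h_i=h_{i-1}*\nu_i+\sum_kd_{ik}$, where $d_{ik}(s)$ is $\frac1K\mathbf 1[\Lambda_{i-1}(k)+\xi_{ik}>s]$ minus its expectation over $\xi_{ik}$. Write $\bar\xi_i$ for the mean of $\nu_i$. Then $|d_{ik}|\le1/K$ and $\int|d_{ik}|\le(\xi_{ik}+\bar\xi_i)/K$. Therefore

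$$Q:=\sum_{i,k}\int d_{ik}^2\le\frac1K\Big(\frac1K\sum_k\Lambda_n(k)+\int s\,d\mu_n\Big)\le\frac{2Z}K.$$

At each step, perform the convolution and then add the $d_{ik}$ one at a time. Let $H$ be the largest value of $\int h^2$ over all the intermediate functions $h$. Convolution does not increase $\int h^2$, and adding $d$ changes it by $2\int hd+\int d^2$. The terms $\int hd$ are martingale differences, and their squares sum to at most $HQ$. The Burkholder–Davis–Gundy and Cauchy–Schwarz inequalities give

$$\|H\|_p\le\|Q\|_p+O_p(1)\,\|H\|_p^{1/2}\|Q\|_p^{1/2}.$$

All these norms are finite, so

$$\|H\|_p\le O_p(1/K)\,\|Z\|_p.\tag{4.3}$$

*The moments are close.* Let $\phi_i(s)=\int((s+y)^p-s^p)\,d\nu_i(y)$. Summing conditional expected increments and integrating by parts,

$$\mathbb E[A-B]=\mathbb E\sum_i\int_0^\infty\phi_i'(s)\,h_{i-1}(s)\,ds.\tag{4.4}$$

The mean value theorem gives

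$$0\le\phi_i'(s)\le O_p(1)\Big(s^{p-2}\int y\,d\nu_i+\mathbf 1_{p>2}\int y^{p-1}d\nu_i\Big).$$

For $1\le t\le p$ we also have $\sum_i\int y^t\,d\nu_i\le\int s^t\,d\mu_n\le Z^t$.

Let $t\in\{1,p-1\}$ and $u\ge1$. We may assume $Z>0$, since otherwise all terms vanish. Split the next integral at $Z/u$ and $uZ$. Use $|h_i|\le1$ on the first part, Cauchy–Schwarz on the second, and $\int_0^\infty ps^{p-1}|h_i|\,ds\le Z^p$ on the third. This gives

$$\int_0^\infty s^{t-1}|h_i|\,ds\le\frac{u^{-t}Z^t}t+u^{|t-1|}Z^{t-1}(uZH)^{1/2}+u^{t-p}Z^t\le O_p(1)\big(u^{-\vartheta}Z^t+u^{p+1}Z^{t-1/2}H^{1/2}\big).$$

Thus the sum in (4.4) has absolute value at most $O_p(1)\big(u^{-\vartheta}Z^p+u^{p+1}Z^{p-1/2}H^{1/2}\big)$. By Hölder's inequality and (4.3), its expectation is at most

$$O_p(1)\big(u^{-\vartheta}+u^{p+1}K^{-1/2}\big)\,\mathbb EZ^p.$$

Take $u=K^{1/(2p+4)}$. ∎

We remove the sampling as Ben-David et al. [5] do for adaptive adversaries, but with a separate value function for each machine.

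**LEMMA 4.3.** *For all $K$ that are large enough in terms of $p$, every strongly $\alpha$-competitive algorithm with independent choices yields a strongly $(1+O_p(\epsilon_K))\alpha$-competitive algorithm of width $K$ for the same inputs.*

*Proof.* By Lemma 4.2, there is $\theta=1+O_p(\epsilon_K)$ such that $\mathbb EA\le\theta\,\mathbb EB$ for every adaptive process. Let $U(\Lambda,\mu)$ be the supremum of $\mathbb E[A-\theta B]$ over adaptive processes started from $\Lambda_0=\Lambda$ and $\mu_0=\mu$, including the process with no steps. Then

$$U(0,\delta_0)=0,\qquad U(\Lambda,\mu)\ge C(\Lambda)-\theta\int s^p\,d\mu,\qquad U(\Lambda,\mu)\ge\mathbb E\,U(\Lambda+\xi,\mu*\nu).$$

Here $\delta_0$ is the point mass at zero, $\nu$ is any finitely supported distribution on $[0,\infty)$, and $\xi$ consists of $K$ independent samples of $\nu$.

Maintain $K$ schedules with states $\Lambda_j$, together with the distribution $\mu_j$ of machine $j$'s load under the given algorithm. When a job arrives, drawing $K$ options independently from that algorithm's distribution does not increase $\sum_jU(\Lambda_j,\mu_j)$ in expectation. So some $K$-tuple of options does not increase it, and we use the first such tuple. The sum stays at most zero. At the end,

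$$\sum_jC(\Lambda_j)\le\theta\sum_j\int s^p\,d\mu_j\le\theta\alpha^p\,\mathrm{OPT}^p.$$

Following a uniformly random schedule gives the claim. ∎

**THEOREM 4.2.** *For every $K$,*

$$\rho_p\le\rho_{p,K}\le(1+O_p(\epsilon_K))\,\rho_p.$$

*Hence, for $0<\epsilon\le1/2$, a total of $O_p(\log(1/\epsilon))$ random bits suffices for ratio $(1+\epsilon)\rho_p$, and no bounded number of bits gives a ratio below $\rho_p$ for all $m$. Moreover, if $\alpha<\rho_p$, no algorithm with independent choices is strongly $\alpha$-competitive on unrelated machines for all $m$.*

*Proof.* The lower bound follows from Lemma 3.1, Lemma 2.1(3), and the monotonicity of $\rho_{p,K}$.

Suppose an algorithm with independent choices is strongly $\alpha$-competitive on unrelated machines for all $m$. For large $K$, Lemma 4.3 and Theorem 3.2 give

$$\rho_{p,K}\le(1+O_p(\epsilon_K))\,\alpha.$$

Letting $K\to\infty$ proves $\alpha\ge\rho_p$. Applying the same inequality to Profile and letting $M\to\infty$ proves the upper bound for large $K$. The remaining values of $K$ are absorbed by the constant. The claims about random bits now follow from Theorems 3.1 and 3.2. ∎

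Balance makes independent choices, and its analysis in [9] bounds the $p$-th moment of the cost. So $\rho_p$ is at most every ratio computed there. By Lemma 2.1(2), the constant $1.222$ must eventually rise to $\kappa=1.22259\ldots$ for any algorithm of this kind.

For vector jobs, even unlimited correlation cannot beat $\rho_p$.

**THEOREM 4.3.** *For every $\epsilon>0$ there is an $m$ such that every randomized algorithm for vector jobs has competitive ratio at least $\rho_p-\epsilon$. This holds even if each job has a single size, which each of its options adds to a set of machines.*

*Proof.* Fix $K$ and $n$. The machines are the words $j\in\{0,\dots,K\}^n$. Draw $o_1,\dots,o_n$ independently and uniformly from $\{0,\dots,K\}$. Machine $j$ is active for job $i$ if $j_l\ne o_l$ for all $l<i$. Job $i$ has options $0,\dots,K$, and option $o$ adds $w_i=\gamma^{-i/p}$ to every active machine with $j_i=o$.

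Choosing option $o_i$ for job $i$ loads a fraction $\gamma^i/K$ of the machines, and no machine is loaded twice. Hence $\mathrm{OPT}^p\le mn/K$.

Fix a deterministic algorithm. Let $\chi_l$ indicate that its choice for job $l$ differs from $o_l$. The first $l$ jobs do not depend on $o_l$, so $\mathbb E\chi_l=\gamma$.

Now fix $o_1,\dots,o_n$, and take a uniformly random machine among those whose first agreement with $(o_l)$ is at position $i$. Its coordinates $j_l$ for $l<i$ are independent, each uniform on the $K$ values other than $o_l$. Its load from the first $i-1$ jobs is therefore distributed as $\sum_{l<i}\chi_lw_lB_l$. The algorithm's cost is thus at least

$$f(\chi)=\Big(\frac mK\sum_{i=1}^n\gamma^i\,\mathbb E_B\Big(\sum_{l<i}\chi_lw_lB_l\Big)^p\Big)^{1/p}.$$

The function $f$ is convex and positively homogeneous on nonnegative vectors. With $s_i$ as in (3.2),

$$\mathbb Ef(\chi)\ge\gamma f(\mathbf 1)=\gamma\Big(\frac mK\sum_{i=1}^ns_i\Big)^{1/p}.$$

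Averaging over the algorithm's randomness, every randomized algorithm has ratio at least $\gamma\,(\frac1n\sum_is_i)^{1/p}$. This tends to $\gamma\|D_{p,K}\|_p$ as $n\to\infty$. Let $K\to\infty$ and apply Lemma 2.1(3). ∎

## 5 Extensions and open problems

The prices in Profile add over machines. For routing, each slice is therefore a shortest-path computation, given evaluations of the one-variable function $G$.

Taking $p=\ln m$ and $M$ large in Theorem 4.1 gives makespan ratio at most $2.304\log_2m$ for every $m\ge3$, also for vector jobs. The corresponding bound in [9] requires $m\le e^{137}$.

Three questions remain. The first is the optimal ratio on unrelated machines with unlimited randomness, which is below $\rho_p$ at least for $p=2$ [7, 11]. The second is how fast the number of random bits must grow with $m$ in order to get below $\rho_p$. The third is whether $\rho_{p,K}$ has a closed form, with an efficiently computable potential, when $K>1$ and $p\ne2$.
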